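# Decoupling of Order Statistics in Arbitrary Independent Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_1,\dots,X_n$ be independent, with continuous distributions that may all be different, and let $X_{(1)}\le\dots\le X_{(n)}$ be their order statistics. For identically distributed samples, $I(X_{(r)};X_{(m)})$ is known in closed form. The first part of this paper shows that in general it is governed by one explicit coefficient $\rho\in[0,1)$. Up to universal factors, it lies between $\rho^2$ and $\rho\log^2(1/\rho)$ when $\rho\le 1/2$. Up to universal additive constants, it always lies between $\frac12\log\frac1{1-\rho}$ and $\log\frac1{1-\rho}$. Three of these four bounds are sharp, and the fourth is sharp up to one logarithm. Consequently, two order statistics decouple if and only if $\rho\to0$, and asymptotic independence of their distribution functions already forces the mutual information to vanish. The second part treats the worst case, with discrete distributions allowed. The minimum and the maximum share at most one nat, and no smaller bound holds for all sample sizes. For general ranks $r<m$, the largest possible information is $\frac12\log(2\pi e\omega)+o(1)$ as $\omega=r(n+1-m)/(r+n+1-m)$ tends to infinity.

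## I. Introduction

Let $X_1,\dots,X_n$ be independent random variables with cumulative distribution functions (cdfs) $F_1,\dots,F_n$, and fix ranks $1\le r<m\le n$. We ask how much information the order statistics $X_{(r)}$ and $X_{(m)}$ share, and when they decouple, that is, when this information tends to zero.

Dytso, Cardone and Rush [1] answered both questions for identically distributed (i.i.d.) samples with an invertible cdf, by reducing them to the uniform distribution. No such reduction exists when the $F_i$ differ, and the i.i.d. values are no longer upper bounds. For example, suppose that $X_2,\dots,X_n$ lie in disjoint bounded intervals and that $X_1$ is equally likely to fall below or above all of them. Then $I(X_{(1)};X_{(n)})=\log 2$ for every $n$, whereas the i.i.d. value is asymptotic to $1/(2n^2)$.

We show that a distribution-free theory exists nonetheless. In Section II we define a coefficient $\rho$ from the one-dimensional laws of the two order statistics. Assuming only that the $F_i$ are continuous, we bound the mutual information from both sides in terms of $\rho$. This gives a necessary and sufficient condition for decoupling, and an exact Gaussian limit when both counting variances diverge and $\rho$ converges to a limit below 1. In Section III we maximize the mutual information over all independent samples. The longer proofs are in the appendices.

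**Related Work.** For i.i.d. samples, the information between consecutive order statistics was computed in [2], and all pairs were treated in [1]. Rates of decoupling in total variation were obtained in [3], [4], and an entropic central limit theorem in [5]. For non-identical distributions, Walsh [6] gave conditions for asymptotic independence of the minimum and maximum at the level of cdfs. Kochar [7] showed that, under proportional hazards, an order statistic depends less on the minimum than in the i.i.d. case, in the sense of regression dependence. We know of no earlier criterion for decoupling in information, or worst-case formula, covering all ranks and all independent samples.

Several of our tools are borrowed. We use Lindeberg's replacement method, Harris's inequality [8], extraction of fair coins from a sum as in [9], and reverse hypercontractivity [10]. We also use covariance interpolation as in [11], and a leave-one-out identity familiar from stability analysis [12].

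**Notation.** Logarithms are natural. The symbols $c,C$ denote positive universal constants that may change from line to line. We write $h$ for differential entropy and $H$ for discrete entropy, and set $I=I(X_{(r)};X_{(m)})$. We write $d_{\rm TV}$ for the total variation distance between the joint law of $(X_{(r)},X_{(m)})$ and the product of its marginals, and $d_{\rm K}$ for the supremum distance between the corresponding cdfs.

## II. The Case of a Given Sample

Throughout this section the $F_i$ are continuous.

### A. Distribution-Free Bounds for the Mutual Information

Let $\alpha_i=\mathbb E F_i(X_{(r)})$ and $\beta_i=\mathbb E F_i(X_{(m)})$. Thus $\alpha_i$ is the probability that a fresh copy of $X_i$ falls below $X_{(r)}$. Define

$$
\sigma^2=\sum_i\alpha_i(1-\alpha_i),\qquad \tau^2=\sum_i\beta_i(1-\beta_i),\qquad \rho=\frac{\sum_i\alpha_i(1-\beta_i)}{\sigma\tau}.
$$

Since $\alpha_i\le\beta_i$, we have

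$$\rho\le\min\{\sigma/\tau,\ \tau/\sigma\}.\tag{1}$$

For an i.i.d. sample, $\rho^2=\frac{r(n+1-m)}{m(n+1-r)}$. In that case $\rho$ is the correlation of the corresponding uniform order statistics, which is also their maximal correlation [13].

**Theorem 1.** *For every independent sample with continuous cdfs and all $r<m$, we have $\rho<1$ and the following.*

1. *(Weak dependence.) We have $\min\{I,d_{\rm K}\}\ge c\rho^2$. If $\rho\le1/2$, then*
$$d_{\rm TV}\le C\rho\log(1/\rho),\qquad I\le C\rho\log^2(1/\rho),$$
*where both right sides are read as $0$ when $\rho=0$.*

2. *(Strong dependence.)*
$$\frac12\log\frac1{1-\rho}-C\ \le\ I\ \le\ \log\frac1{1-\rho}+C .$$

The proof is in Appendices A–D.

**Remark 1.** Table I shows that neither the exponents of $\rho$ nor the coefficients $\frac12$ and $1$ can be improved. We do not know whether $\log^2(1/\rho)$ can be replaced by $\log(1/\rho)$.

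| Bound | Sample | Behavior of $I$ |
|---|---|---|
| Lower, $\rho\to0$ | i.i.d., $(r,m)=(1,n)$ | $\sim\rho^2/2$ |
| Upper, $\rho\to0$ | $n=2$, one rare jump | $\sim\frac13\rho\log(1/\rho)$ |
| Lower, $\rho\to1$ | i.i.d., $n=2r$, $m=r+1$ | $\frac12\log\frac1{1-\rho}+O(1)$ |
| Upper, $\rho\to1$ | Appendix F | $\log\frac1{1-\rho}+O(1)$ |

*Table I. Sharpness of Theorem 1.*

The i.i.d. rows follow from [1, Theorem 2 and Lemma 1]. In the second row, $X_2$ is uniform on $(1,2)$, while $X_1$ is uniform on $(2,3)$ with probability $\varepsilon$ and on $(0,1)$ otherwise. Then $I$ is the binary entropy of $\varepsilon$, and $\rho\sim3\varepsilon$.

### B. Large Sample Size Asymptotics

In the next theorem, the distributions and the ranks may all vary with $n$.

**Theorem 2.** *For any sequence of independent samples with continuous cdfs, the following hold.*

1. *(Decoupling.) The four statements $\rho\to0$, $I\to0$, $d_{\rm TV}\to0$ and $d_{\rm K}\to0$ are equivalent. Moreover, $I$ is bounded if and only if $\rho$ is bounded away from $1$.*

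2. *(Lower vs. upper extremes.) If $r$ and $n-m$ are fixed, then $I\to0$ if and only if*
$$\sum_i\mathbb P(X_i\le X_{(r)})\,\mathbb P(X_i\ge X_{(m)})\to0 .$$
*If in addition $F_1\ge\dots\ge F_n$ pointwise, then $I=O(n^{-1}\log^2n)$.*

3. *(Gaussian limit.) If $\sigma,\tau\to\infty$ and $\rho\to\rho_0<1$, then $I\to-\frac12\log(1-\rho_0^2)$.*

The proof is in Appendix E.

**Remark 2.** For general pairs of random variables, $d_{\rm K}\to0$ does not imply $I\to0$, because dependence can hide at fine scales. Part 1 shows that this cannot happen for order statistics, however irregular the $F_i$ are. By part 2, the minimum and maximum decouple exactly when the index of the minimum in one sample is unlikely to be the index of the maximum in an independent copy. Part 3 extends the limit for two central ranks in [1, Theorem 3], with no smoothness assumption.

## III. The Worst Case

We now allow arbitrary distributions. Put $G=\sum_iF_i$ and

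$$W_i=G(X_i-)+U_i\,[G(X_i)-G(X_i-)],$$

where the $U_i$ are independent uniform variables on $(0,1)$. The $W_i$ are independent and have continuous cdfs, and $X_{(j)}=G^{-1}(W_{(j)})$ almost surely. By data processing, it suffices to prove upper bounds for continuous cdfs. In particular, the upper bounds of Theorem 1 hold for all distributions, with $\rho$ computed from the $W_i$. Since $\sum_i\mathbb P(W_i\le t)=t$ on $[0,n]$, we may also assume that the $X_i$ have bounded densities $f_i$.

### A. Minimum and Maximum

**Theorem 3.** *For every $n\ge2$ and all independent $X_1,\dots,X_n$,*
$$I(X_{(1)};X_{(n)})\le1 .$$
*For $n=2$, the supremum of the left side equals $1$.*

*Proof.* Let $S,T$ be the minimum and maximum, let $A,B$ be their indices, and put $\bar F_i=1-F_i$. At a point $(s,i,t,j)$ with $s<t$ and $i\ne j$, the joint density of $(S,A)$ and $(T,B)$ divided by the product of their densities is

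$$\frac1{\bar F_j(s)F_i(t)}\prod_{k\ne i,j}\frac{F_k(t)-F_k(s)}{F_k(t)\bar F_k(s)} .$$

Each factor of the product is at most 1. Hence

$$I(S;T)\le I(S,A;T,B)\le\mathbb E[-\log\bar F_B(S)]+\mathbb E[-\log F_A(T)].\tag{2}$$

By reflection, it suffices to bound the first expectation by $1/2$.

Define
$$\ell_j=f_j/\bar F_j,\qquad M(s)=\mathbb P(S>s),\qquad x_j(s)=\mathbb P(S>s,B=j),\qquad y_j=M-x_j.$$
The first expectation equals $\int\sum_j\ell_jx_j\,ds$. Almost everywhere on $\{M>0\}$,

$$-M'=M\sum_k\ell_k,\qquad -y_j'\ge M\ell_j .$$

The second relation holds because the index of the minimum is not that of the maximum.

Put $y=\min\{M/2,y_1,\dots,y_n\}$. After $y$ reaches zero, either $M=0$ or some $y_j$ vanishes identically. In both cases $\sum_k\ell_kx_k=0$ almost everywhere. Before that point, set

$$L=\log\frac M{2y},\qquad \Psi=y(1+L)\in[0,M/2].$$

The function $\Psi$ is locally Lipschitz, and $-\Psi'=-Ly'+y\sum_k\ell_k$ almost everywhere.

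Where $y=M/2$, we have $L=0$ and $x_k\le y$ for all $k$, so $-\Psi'\ge\sum_k\ell_kx_k$. Where $y=y_j$, we use $L\ge1-2y/M$ to obtain, almost everywhere,

$$-\Psi'\ge(M-y)\ell_j+y\sum_{k\ne j}\ell_k\ge\sum_k\ell_kx_k .$$

Integration bounds the first expectation by the initial value of $\Psi$, which is at most $1/2$.

For sharpness, divide $(0,1)$ into an even number of equal cells. Let $X_1$ be uniform on the odd cells and $X_2$ uniform on the even cells. The values then determine the indices, so both inequalities in (2) are equalities. As the cells shrink, each expectation tends to $2\int_0^1(-u\log u)\,du=1/2$. ∎

### B. Arbitrary Ranks

Let $I^*$ be the supremum of $I$ over all independent samples of size $n$, and put

$$a=r,\qquad b=n+1-m,\qquad\omega=\frac{ab}{a+b}.$$

**Theorem 4.** *For all $1\le r<m\le n$, we have $|I^*-\frac12\log\omega|\le C$. Moreover, uniformly in $(r,m,n)$ as $\omega\to\infty$,*
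$$I^*=\tfrac12\log(2\pi e\omega)+o(1).$$

The proof is in Appendix F.

**Remark 3.** For $m=r+1$ and $\omega\to\infty$, the formula of [1] gives the i.i.d. value $\frac12\log(2\pi\omega/e)+o(1)$. So heterogeneity can add asymptotically exactly one nat for adjacent ranks. For the two quartiles, it can raise the information from a constant to $\frac12\log n+O(1)$.

## Appendix A. Preliminary Estimates

Replacing $X_i$ by $G(X_i)$ changes none of the quantities in Section II. We therefore assume that $\sum_iF_i(t)=t$ and $\sum_if_i(t)=1$ on $[0,n]$. By reflection, we also assume that $\sigma\le\tau$.

Write $S=X_{(r)}$ and $T=X_{(m)}$, and let $(S',T')$ be an independent copy of $(S,T)$. Put $N(s)=\#\{i:X_i\le s\}$. Subscripts on $N$ indicate omitted indices. The joint density of $(S,T)$ is, for $s<t$,

$$p(s,t)=\sum_{i\ne j}f_i(s)f_j(t)\,\mathbb P\big(N_{ij}(s)=r-1,\ N_{ij}(t)=m-2\big).\tag{3}$$

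Similarly, $p_S(s)=\sum_if_i(s)\mathbb P(N_i(s)=r-1)$, and likewise for $p_T$. These densities are at most 1. Define

$$v(s)=\operatorname{Var}N(s),\qquad\kappa(s,t)=\operatorname{Cov}(N(s),N(t)),\qquad g(s,t)=\sum_iF_i(s)(1-F_i(t)).$$

Each function is 1-Lipschitz in each variable, and $g=\kappa$ when $s\le t$. Moreover,

$$\sigma^2=\mathbb Eg(S,S'),\qquad\tau^2=\mathbb Eg(T,T'),\qquad\rho\sigma\tau=\mathbb Eg(S,T').$$

**Lemma 1.** *We have $\sigma\ge c$ and*

$$|\sigma^2-v(r)|\le C\sigma,\qquad|\tau^2-v(m)|\le C\tau,\qquad|\rho\sigma\tau-\kappa(r,m)|\le C\tau .$$

*For $|j-r|\le1$ and $x\ge0$,*
$$\mathbb P(|X_{(j)}-r|\ge x)\le C\exp\big(-c\min\{x^2/\sigma^2,x\}\big).$$
*The same holds with $(m,\tau)$ in place of $(r,\sigma)$.*

*Proof.* Since $g(s,t)\ge s-t$ on $[0,n]^2$ and $p_S\le1$, we have $\sigma^2\ge\mathbb E(S-S')_+\ge c$. Bernstein's inequality for $N(j\pm x)$ gives

$$\mathbb P(|X_{(j)}-j|\ge x)\le2\exp\Big(-\frac{x^2}{2v(j)+3x}\Big).$$

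Thus $\mathbb E|S-r|\le C\sqrt{1+v(r)}$, and similarly for $T$. The Lipschitz property of $g$ now gives the three comparisons, and these give the stated tail bound. ∎

In particular, $(S-r)/\sigma$ and $(T-m)/\tau$ have uniformly exponential tails. Put

$$J(s,t)=1+\min\Big\{\frac{(s-r)^2}{\sigma^2},|s-r|\Big\}+\min\Big\{\frac{(t-m)^2}{\tau^2},|t-m|\Big\}.$$

For a universal $c_0>0$, Lemma 1 gives $\mathbb Ee^{c_0J}\le C$ under any coupling of two order statistics whose ranks are within 1 of $r$ and $m$.

The next lemma shows that a mixed difference of a two-dimensional counting law is small relative to the law itself.

**Lemma 2.** *Let $\pi$ be the mass function of a sum of independent vectors $Z_l\in\{0,1\}^2$, and let $Z_l'$ be independent copies. Let $\lambda_1$ be the expected number of $l$ for which $Z_l$ and $Z_l'$ differ in the first coordinate. Let $\lambda_2$ be the expected number for which they differ only in the second. Put*

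$$\bar\pi(z)=\sum_{e\in\{0,1\}^2}\pi(z-e),\qquad\nabla\pi(z)=\sum_{e\in\{0,1\}^2}(-1)^{e_1+e_2}\pi(z-e),$$

*and $R=|\nabla\pi|/\bar\pi$, with $0/0=0$. Then, for $q\ge1$,*

$$\pi\le\frac C{\sqrt{(1+\lambda_1)(1+\lambda_2)}},\qquad R^q\bar\pi\le\frac{(Cq)^q\,[(q+\lambda_1\wedge\lambda_2)(q+\lambda_2)]^{-q/2}}{\sqrt{(1+\lambda_1)(1+\lambda_2)}}.\tag{4}$$

*Proof.* Given the unordered pairs $\{Z_l,Z_l'\}$, each $Z_l$ is selected by a fair coin. Fix $j\in\{-1,0,1\}$ such that the number $K_1$ of pairs with difference $\pm(1,j)$ has mean at least $\lambda_1/3$. Let $K_2$ count the pairs with difference $\pm(0,1)$.

Condition on the pairs and on the coins of all other pairs. The conditional mass function is $b_{K_1}(x)b_{K_2}(y)$, where $b_K$ is the fair binomial mass function, and $x$ and $y$ are integer translates of $z_1$ and $z_2-jz_1$. We first prove (4) for this law, with $K_i$ in place of $\lambda_i$. The first inequality is the usual binomial bound.

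Put $n_i=K_i+1$ and $\chi=1-2y/n_2$, and let
$$u_0=2b_{K_1}(x)b_{n_2}(y),\qquad u_1=2b_{K_1}(x-1)b_{n_2}(y+j).$$
Then

$$\bar\pi=u_0+u_1,\qquad\nabla\pi=u_0\chi-u_1(\chi-2j/n_2).$$

Suppose that $\bar\pi>0$. The relative difference $|u-u'|/(u+u')$ is subadditive under products, because it equals $\tanh\frac12|\log(u/u')|$. Therefore

$$\frac{|u_0-u_1|}{u_0+u_1}\le|1-2x/n_1|+|\chi|+1/n_2 .$$

Set $\xi=|1-2x/n_1|+n_1^{-1/2}$ and $\eta=|\chi|+n_2^{-1/2}$. Both are at most 4. The last two displays and the Gaussian upper bound for $b_K$ give

$$R\le3(\xi+\eta)\eta,\qquad\bar\pi\le C(n_1n_2)^{-1/2}e^{-cn_1\xi^2-cn_2\eta^2}.$$

The conditional claim follows from $\sup_{0\le\xi\le4}\xi^qe^{-cn_i\xi^2}\le(Cq/(q+n_i))^{q/2}$, used with exponents $q$ and $2q$.

To remove the conditioning, use the joint convexity of $|u|^qw^{1-q}$, and then Hölder's inequality for the four factors involving $K_1,K_2$. Each $K_i$ is a sum of independent indicators, so $\mathbb P(K_i\le\mathbb EK_i/2)\le e^{-\mathbb EK_i/8}$. This gives the required estimate
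$$\mathbb E(q+K_i)^{-k}\le\big(C/(q+\mathbb EK_i)\big)^k,\qquad 1\le k\le4q.$$
∎

We apply Lemma 2 to $Z_l=(\mathbf 1\{X_l\le s\},\mathbf 1\{Y_l\le t\})$, where each $Y_l$ is either $X_l$ or an independent copy, and at most three indices are omitted. Direct calculation gives $\lambda_1\ge2v(s)-2$ and $\lambda_2\ge v(t)-\kappa(s,t)-2$. By Lemma 1,

$$\lambda_1\ge\sigma^2-C(1+|s-r|),\qquad\lambda_2\ge(1-\rho)\tau^2-C(\tau+|s-r|+|t-m|).\tag{5}$$

Either $\lambda_1\ge\sigma^2/2$, or (5) forces $J\ge c\sigma^2$. Similarly, if $\rho\le1/2$, either $\lambda_2\ge\tau^2/4$ or $J\ge c\tau^2$. Hence, for $q\ge1$,

$$\frac{\sigma^2}{q+\lambda_1}\le C\Big(1+\frac Jq\Big),\qquad\frac{\tau^2}{q+\lambda_2}\le C\Big(1+\frac Jq\Big),\tag{6}$$

where the second bound requires $\rho\le1/2$.

For general $\rho$, the error term in the bound on $\lambda_2$ is at most $C\tau J$. So either $\lambda_2\ge(1-\rho)\tau^2/2$ or $(1-\rho)\tau\le CJ$. With (3) and (4), this gives

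$$(1-\rho)\sigma\tau\,p(s,t)\le CJ(s,t)^{3/2}.\tag{7}$$

Applying (4) to a single coordinate gives $p_S(s)\le C/\sqrt{1+v(s)}$, and bounds both $p_T(t)$ and $p(s,t)$ by $C/\sqrt{1+v(t)}$. Combining these with Lemma 1 and the Gaussian entropy bound yields

$$h(S)=\log\sigma+O(1),\qquad h(T)=\log\tau+O(1),\qquad h(S,T)\ge\log\tau-C.\tag{8}$$

## Appendix B. Upper Bounds in Theorem 1, Part 1

Assume that $\rho\le1/2$. We pass from the product law to the joint law one index at a time.

Fix $k$. Let $Y_l=X_l$ for $l<k$, and let $Y_l$ be an independent copy of $X_l$ for $l>k$. Omit index $k$ from both samples. Let $\mu_{d,e}$ be the joint law of the $d$-th smallest remaining $X$ and the $e$-th smallest remaining $Y$. It is the zero measure if $d=0$ or $e=n$. Put

$$\nu=\mu_{r,m}-\mu_{r-1,m}-\mu_{r,m-1}+\mu_{r-1,m-1},$$

and let $\bar\mu$ be the sum of these four measures.

**Step 1: Smoothing.** We claim that, for $q\ge2$ and every Borel set $E$,

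$$|\nu|(E)\le\frac{Cq}{\sigma\tau}\,\bar\mu(E)^{1-1/q}.\tag{9}$$

Let $\mathfrak m$ be the disjoint sum, over $i,j\ne k$, of the laws of $((X_i,Y_i),(X_j,Y_j))$. On this space put $(s,t)=(X_i,Y_j)$. Let $\pi$ be the mass function of $\sum_{l\notin\{i,j,k\}}Z_l$ at these thresholds, evaluated at $z=(r,m)-\sum_{l\in\{i,j\}}Z_l$.

Decomposing according to the indices that attain the two ranks shows that $\nu$ and $\bar\mu$ are the images in the $(s,t)$ plane of $\nabla\pi\,d\mathfrak m$ and $\bar\pi\,d\mathfrak m$. Since $\sum_if_i=1$, the image of $\mathfrak m$ is at most $ds\,dt+ds\,\delta_s(dt)$. Omitting one observation moves a rank by at most one, so Lemma 1 applies to $\bar\mu$. Therefore

$$\int e^{-c_0J/2}\,d\mathfrak m\le C\sigma\tau,\qquad\int e^{c_0J}\bar\pi\,d\mathfrak m\le C.$$

By (4) with exponent $2q$, and by (6),

$$R^{2q}\bar\pi\le\Big(\frac{Cq}{\sigma\tau}\Big)^{2q}\frac{(1+J/(2q))^{2q}J}{\sigma\tau}\le\Big(\frac{C'q}{\sigma\tau}\Big)^{2q}\frac{e^{c_0J/2}}{\sigma\tau}.$$

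Cauchy–Schwarz with weights $e^{\pm c_0J}$ gives $\int R^q\bar\pi\,d\mathfrak m\le(Cq/(\sigma\tau))^q$. Hölder's inequality proves (9).

**Step 2: Replacement.** Let $S_-\le S_+$ have ranks $r-1,r$ among the remaining $X$'s. Let $T_-\le T_+$ have ranks $m-1,m$ among the remaining $Y$'s. Missing ranks are set to $\pm\infty$.

For a Borel function $\Phi$ with values in $[0,1]$, let $D_k$ be the change in $\mathbb E\Phi(X_{(r)},Y_{(m)})$ when $Y_k$ is changed from an independent copy to $X_k$. Then $\sum_kD_k=\mathbb E\Phi(S,T)-\mathbb E\Phi(S,T')$. Put
$$\psi(x,y)=\Phi\big(\operatorname{med}(S_-,x,S_+),\operatorname{med}(T_-,y,T_+)\big).$$
If $x,x'$ are independent with cdf $F_k$, symmetrization gives

$$D_k=\mathbb E\big[\psi(x,x)+\psi(x',x')-\psi(x,x')-\psi(x',x);\ x<x'\big].$$

For $x<x'$ we have the identity

$$\delta_{\operatorname{med}(S_-,x',S_+)}-\delta_{\operatorname{med}(S_-,x,S_+)}=\delta_{\operatorname{med}(x,S_+,x')}-\delta_{\operatorname{med}(x,S_-,x')} .$$

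Indeed, both sides are the signed boundary of $[x,x']\cap[S_-,S_+]$, or zero if this set is empty. Apply the identity in both coordinates. With $\phi(s,t)=\Phi(\operatorname{med}(x,s,x'),\operatorname{med}(x,t,x'))$, we obtain

$$D_k=\mathbb E\Big[\int\big(\phi(s,t)-\phi(x,t)-\phi(s,x')+\phi(x,x')\big)\,d\nu(s,t);\ x<x'\Big].$$

The integrand is bounded by 2 in absolute value, and it vanishes unless $s>x$ and $t<x'$. The latter fact also accounts for missing ranks.

Put $A_k(x)=\mathbb P(S_+>x)$ and $B_k(x')=\mathbb P(T_-<x')$. By Harris's inequality, an increasing event and a decreasing event of independent variables are negatively correlated. Hence $\bar\mu(s>x,t<x')\le4A_k(x)B_k(x')$, and (9) gives

$$d_{\rm TV}\le\frac{Cq}{\sigma\tau}\sum_k\mathbb E(A_kB_k)^{1-1/q}.\tag{10}$$

**Step 3: Summation.** We have $\min\{X_k,S_+\}\le S\le S_+$, and $F_k(X_k)$ is uniform and independent of $S_+$. Since $\mathbb E\min\{U,w\}\ge w/2$ for uniform $U$ and $w\in[0,1]$,

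$$\alpha_k\le\mathbb EA_k=\mathbb P(X_k\le S)\le2\alpha_k.\tag{11}$$

Similarly, $1-\beta_k\le\mathbb EB_k=\mathbb P(X_k\ge T)\le2(1-\beta_k)$. Thus $\sum_k\mathbb EA_kB_k\le4\rho\sigma\tau$.

Lemma 1 gives $A_k(x)\le Ce^{-c(x-r)_+/\sigma}$ and $B_k(x')\le Ce^{-c(m-x')_+/\tau}$. So, with independent standard exponential variables $E_1,E_2$,

$$\sum_k\mathbb E(A_kB_k)^{1/2}\le C\,\mathbb Eg(r+C\sigma E_1,\ m-C\tau E_2)\le C\sigma\tau .$$

Hölder's inequality between these two sums turns (10) into $d_{\rm TV}\le Cq\rho^{1-2/q}$. If $\rho=0$, the pair is independent. Otherwise, take $q=2+\log(1/\rho)$ to obtain $d_{\rm TV}\le C\rho\log(1/\rho)$.

**Step 4: Mutual information.** Let $\iota=\log\frac{p(S,T)}{p_S(S)p_T(T)}$. For $L>0$,

$$\mathbb P(\sigma p_S(S)\le e^{-L})\le\mathbb P(|S-r|>\sigma L)+2Le^{-L},$$

and likewise for $T$. With (7), this gives $\mathbb P(\iota>L)\le Ce^{-cL}$. Now $\mathbb E(1-e^{-\iota})_+=d_{\rm TV}$, and $x\le(1+x)(1-e^{-x})$ for $x\ge0$. Therefore

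$$I\le(1+L)d_{\rm TV}+Ce^{-cL}.$$

Taking $L$ to be a large multiple of $\log(1/\rho)$ proves the bound on $I$. ∎

## Appendix C. Lower Bound in Theorem 1, Part 1

Fix $s,t$ such that $u=\mathbb P(S>s)$ and $w=\mathbb P(T\le t)$ lie in $(0,1/2]$. Put $\Gamma=uw-\mathbb P(S>s,T\le t)$. We first show that

$$g(s,t)\le C\sigma\tau\,\Gamma\,(uw)^{-4/3}.\tag{12}$$

Lemma 1 gives

$$|s-r|\le C\sigma\log(e/u),\qquad|t-m|\le C\tau\log(e/w).\tag{13}$$

If $s\ge t$, then $\Gamma=uw$, and (13) gives $g(s,t)\le C\sigma\tau\log(e/(uw))$. This proves (12) in that case.

Suppose that $s<t$. Form a second sample by keeping each $X_l$ with probability $\theta$ and resampling it otherwise. Let $N^\theta$ be its counting function. The covariance of $\mathbf 1\{N(s)\ge r\}$ and $\mathbf 1\{N^\theta(t)\ge m\}$ is $0$ at $\theta=0$ and $\Gamma$ at $\theta=1$. Differentiating one coordinate at a time gives

$$\Gamma=\sum_kF_k(s)(1-F_k(t))\int_0^1\mathbb P\big(N_k(s)=r-1,\ N_k^\theta(t)=m-1\big)\,d\theta.\tag{14}$$

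We bound the integrand using two facts. First, a sum $Z$ of independent indicators satisfies

$$\mathbb P(Z=d)\ge\frac{c\,\mathbb P(Z\le d)\,\mathbb P(Z\ge d)}{\sqrt{1+\operatorname{Var}Z}}.\tag{15}$$

To see this, let $d$ lie in the support. By log-concavity, $\mathbb P(Z=j)/\mathbb P(Z\ge j)$ is increasing, so $\mathbb P(Z=j)\le\mathbb P(Z=d)/\mathbb P(Z\ge d)$ for $j\le d$. The reflected bound holds for $j\ge d$. By Chebyshev's inequality, the largest mass is at least $c/\sqrt{1+\operatorname{Var}Z}$, and (15) follows.

Second, let $Q_\varepsilon$ be the Markov operator on a finite product probability space that resamples each coordinate independently with probability $1-\varepsilon$. By [10, Corollary 1.11], $\|Q_\varepsilon f\|_{q'}\ge\|f\|_q$ for positive $f$, whenever $q'<q<1$ and $\varepsilon\le(1-q)/(1-q')$. Taking $q'=0$ and $q=4/5$, and approximating an indicator, gives

$$\mathbb E\log Q_\varepsilon\mathbf 1_E\ge\tfrac54\log\mathbb P(E),\qquad\varepsilon\le1/5.\tag{16}$$

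Let $\theta\le1/25$ and $\varepsilon=\sqrt\theta$. The two samples in (14) can be generated as conditionally independent $Q_\varepsilon$-resamplings of a third sample. Given the third sample, $N_k(s)$ is a sum of independent indicators, and its conditional variance has mean at most $v(s)$. Also,
$$\mathbb P(N_k(s)\le r-1)\ge u,\qquad\mathbb P(N_k(s)\ge r-1)\ge1/2.$$
Applying (15) conditionally, and then (16) and Jensen's inequality, gives

$$\exp\mathbb E\log Q_\varepsilon\mathbf 1\{N_k(s)=r-1\}\ge\frac{c\,u^{5/4}}{\sqrt{1+v(s)}}.$$

The same bound holds for $\{N_k(t)=m-1\}$, with $w$ and $v(t)$. By Jensen's inequality, the probability in (14) is at least the product of the two bounds. Thus

$$\Gamma\ge\frac{c\,g(s,t)(uw)^{5/4}}{\sqrt{(1+v(s))(1+v(t))}}.$$

By (13), the denominator is at most $C\sigma\tau(uw)^{-1/12}$. This proves (12).

Next, $0\le\Gamma\le\min\{uw,d_{\rm K}\}$. Since relative entropy dominates squared Hellinger distance, we also have $\Gamma\le2\sqrt{uwI}$. So (12) implies

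$$g(s,t)\le C\sigma\tau\sqrt{\min\{I,d_{\rm K}\}}\;(uw)^{-5/6}.$$

At $(s,t)=(S,T')$, the variables $u,w$ are independent and uniform. The function $g$ increases in $s$ and decreases in $t$. Hence

$$\rho\sigma\tau\le4\,\mathbb E[g(S,T');\,u,w\le1/2]\le C\sigma\tau\sqrt{\min\{I,d_{\rm K}\}}.$$
∎

## Appendix D. Proof of Theorem 1, Part 2

Put $\delta_i=\beta_i-\alpha_i$ and $\Delta=T-S$. By (1) and $\sigma\le\tau$,

$$V:=\sum_i\delta_i(1-\delta_i)=\sigma^2+\tau^2-2\rho\sigma\tau\le4(1-\rho)\tau^2.\tag{17}$$

Let $q_i=F_i(T)-F_i(S)$, so that $\mathbb Eq_i=\delta_i$ and $\sum_iq_i=\Delta$. With primes denoting an independent copy,
$$V=\sum_i\mathbb Eq_i(1-q_i')\ge\mathbb E(\Delta-\Delta')_+.$$
By (8), $h(\Delta-\Delta')\ge h(T\mid S)\ge-C$. Since $h(W)\le\log(2e\,\mathbb E|W|)$ for any $W$, it follows that $V\ge c$. In particular, $\rho<1$. The upper bound on $I$ now follows from (7) and (8).

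For the lower bound, we show that $\operatorname{Var}\Delta\le CV$. Set $X_{(j)}=0$ for $j\le0$ and $X_{(j)}=n$ for $j>n$. Define

$$\mathcal G=[X_{(r-1)},X_{(r+2)}]\cup[X_{(m-1)},X_{(m+2)}],\qquad\gamma_i=\int_{\mathcal G}f_i,\qquad\Lambda=\sum_i\gamma_i .$$

Suppose that fresh copies $X_i',X_j'$ fall in $\mathcal G$. After they replace $X_i,X_j$, their ranks are within 3 of $r$ or $m$. The new sample has the same law as the old one, so $\sum_{i\ne j}\mathbb E\gamma_i\gamma_j\le14^2$. Replacing one variable similarly gives $\mathbb E\Lambda\le14$. Thus $\mathbb E\Lambda^2\le C$.

Let $\xi_i=\mathbf 1\{S<X_i\le T\}$, and let $\eta_i=\xi_i-\mathbb E[\xi_i\mid X_l,\ l\ne i]$. Omitting $X_i$ moves each endpoint by at most one rank, so the conditional expectation differs from $q_i$ by at most $\gamma_i$. Therefore

$$\Big|\sum_i\eta_i-(m-r-\Delta)\Big|\le\Lambda,\qquad\sum_i\mathbb E\eta_i^2\le V+\mathbb E\Lambda .$$

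For $i\ne j$, let $\eta_i^j$ be $\eta_i$ with $X_j$ replaced by $X_j'$. Each $\eta_i$ has mean zero in its own variable, so

$$\mathbb E\eta_i\eta_j=\mathbb E(\eta_i-\eta_i^j)(\eta_j-\eta_j^i).$$

One replacement changes the other ranks by at most one, which gives $|\eta_i-\eta_i^j|\le\mathbf 1\{X_i\in\mathcal G\}+\gamma_i$. The cross terms therefore sum to at most $\mathbb E(8+\Lambda)^2\le C$. Hence $\operatorname{Var}\Delta\le C(1+V)\le CV$.

Finally, (8) and (17) give

$$I\ge h(T)-h(\Delta)\ge\frac12\log\frac{\tau^2}V-C\ge\frac12\log\frac1{1-\rho}-C.$$
∎

## Appendix E. Proof of Theorem 2

**Part 1.** Combine Theorem 1 with $d_{\rm K}\le d_{\rm TV}\le\sqrt{I/2}$.

**Part 2.** By (11), $\sum_i\alpha_i\le r$ and $\sum_i(1-\beta_i)\le n+1-m$. Thus $\sigma$ and $\tau$ are bounded above and below. Again by (11), $\rho$ is comparable to the sum in the statement. If the cdfs are ordered, then $\alpha_i$ and $1-\beta_i$ are oppositely ordered. Chebyshev's sum inequality gives $\rho\sigma\tau\le r(n+1-m)/n$, and Theorem 1 applies.

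**Part 3.** Put $s=r+\sigma x$ and $t=m+\tau y$, with $(x,y)$ bounded. By Lemma 1, the covariance matrix of $(N(s)/\sigma,N(t)/\tau)$ converges to one with unit variances and correlation $\rho_0$. The central limit theorem for these counts shows that $((S-r)/\sigma,(T-m)/\tau)$ converges in law to the centered Gaussian with this covariance. Let $\varphi$ be its density. Lower semicontinuity gives $\liminf I\ge-\frac12\log(1-\rho_0^2)$.

Second moments converge by Lemma 1, so

$$h(S)\le\tfrac12\log(2\pi e\sigma^2)+o(1),\tag{18}$$

and likewise for $T$. Note that (18) uses only $\sigma\to\infty$.

Consider the count vector in (3), and take the direction $(1,j)$ from the proof of Lemma 2. For $\theta\in[-\pi,\pi]^2$, the squared modulus of its characteristic function is at most

$$\exp\Big(-\tfrac{\lambda_1}3\big(1-\cos(\theta_1+j\theta_2)\big)-\lambda_2(1-\cos\theta_2)\Big)\le e^{-c'(\sigma^2\theta_1^2+\tau^2\theta_2^2)}$$

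for large $n$. Here we used (5) and $\sigma\le\tau$, and $c'>0$ depends on $\rho_0$. Fourier inversion gives a local limit theorem, uniformly in the omitted indices. Thus $\sigma\tau p(s,t)\le\varphi(x,y)+o(1)$ uniformly on compact sets. Using (7) outside these sets, we obtain

$$\limsup\mathbb E\log\big(\sigma\tau p(S,T)\big)\le\int\varphi\log\varphi=-\log(2\pi e)-\tfrac12\log(1-\rho_0^2).$$

Together with (18), this gives the matching upper bound. ∎

## Appendix F. Proof of Theorem 4

**Upper bound.** By (8), $I\le\log\sigma+C$. Lemma 1 gives $\sigma^2\le C(1+\min\{v(r),v(m)\})\le C\omega$. Hence $I^*\le\frac12\log\omega+C$.

For the sharp constant, it suffices to consider sequences with $\omega\to\infty$ and $I\ge\frac12\log\omega$. Along such a sequence $\sigma\to\infty$, and $\rho\to1$ by Theorem 1. By (1) and Lemma 1, $\sigma^2\sim\kappa(r,m)$. Put $x_i=F_i(r)$ and $y_i=1-F_i(m)$. Since $x_i+y_i\le1$ and $xy/(x+y)$ is concave and homogeneous,

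$$\kappa(r,m)=\sum_ix_iy_i\le\sum_i\frac{x_iy_i}{x_i+y_i}\le\frac{r(n-m)}{r+n-m}\le\omega .$$

So (18) gives $h(S)\le\frac12\log(2\pi e\omega)+o(1)$. It remains to prove that $h(S\mid T)\ge-o(1)$.

By (3), $p(s,t)\le\hat p(t):=\max_{i\ne j}\mathbb P(N_{ij}(t)=m-2)$. Fourier inversion shows that adjacent masses of a sum of independent indicators with variance $v$ differ by at most $C/(1+v)$. Therefore $\hat p(t)\le p_T(t)+C/\tau^2$ for $|t-m|\le\tau^{3/2}$, once $\tau$ is large. Outside this interval, Bernstein's inequality gives $\hat p(t)\le Ce^{-c|t-m|/\tau}$. Thus $\int\hat p\le1+o(1)$, and Jensen's inequality yields

$$-h(S\mid T)\le\mathbb E\log\frac{\hat p(T)}{p_T(T)}\le\log\int\hat p\le o(1).$$

**Lower bound.** For large $\omega$, put $\ell=\lceil\omega^{2/3}\rceil$ and $k=a+b-2\ell$. Let $k$ of the variables be uniform on $(-1,0)$ with probability $(a-\ell)/k$, and uniform on $(n,n+1)$ otherwise. Let the remaining variables be uniform on the intervals $(j-1,j)$, one for each $1\le j\le n-k$.

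The number $B$ of negative observations is binomial, with mean $a-\ell$ and variance asymptotic to $\omega$. The interval containing $X_{(i)}$ determines $B$ clipped to $[i-n+k-1,\,i]$. For both $i=r$ and $i=m$, this range contains $[a-2\ell,a]$. So each of the two order statistics determines $B^*=\operatorname{med}(a-2\ell,B,a)$.

Bernstein's inequality gives $\mathbb E|B-B^*|\to0$, and hence $H(B-B^*)\to0$. By the standard asymptotics of binomial entropy,

$$I\ge H(B^*)\ge H(B)-H(B-B^*)=\tfrac12\log(2\pi e\omega)+o(1).$$

For bounded $\omega$, the bound $I^*\ge\frac12\log\omega-C$ follows from $I\ge0$. ∎

**Last row of Table I.** Take $n=3r$ and $m=2r$ in this construction, so that $I\ge\frac12\log n-C$. For the variables supported on $(j-1,j)$ with $|j-\ell|\le\sqrt\omega$, the central limit theorem keeps $\delta_j$ away from $0$ and $1$. Thus $V\ge c\sqrt n$. Since $\sigma^2,\tau^2\le n$, (17) gives $1-\rho\ge c/\sqrt n$. Hence $I\ge\log\frac1{1-\rho}-C$, which matches the upper bound in Theorem 1. That bound also forces $\rho\to1$.

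## References

[1] A. Dytso, M. Cardone and C. Rush, "Measuring dependencies of order statistics: An information theoretic perspective," arXiv:2009.12337, 2020.

[2] N. Ebrahimi, E. S. Soofi and H. Zahedi, "Information properties of order statistics and spacings," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[3] M. Falk and W. Kohne, "On the rate at which the sample extremes become independent," *Ann. Probab.*, vol. 14, pp. 1339–1346, 1986.

[4] M. Falk and R.-D. Reiss, "Independence of order statistics," *Ann. Probab.*, vol. 16, pp. 854–862, 1988.

[5] M. Cardone, A. Dytso and C. Rush, "Entropic CLT for order statistics," arXiv:2205.04621, 2022.

[6] J. E. Walsh, "Asymptotic independence between largest and smallest of a set of independent observations," Tech. Rep. 17, Southern Methodist University, 1968.

[7] S. C. Kochar, "Dependence comparisons of order statistics in the proportional hazards model," *Probab. Eng. Inf. Sci.*, published online 2022.

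[8] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, 1960.

[9] J. Mineka, "A criterion for tail events for sums of independent random variables," *Z. Wahrsch. Verw. Gebiete*, vol. 25, 1973.

[10] E. Mossel, K. Oleszkiewicz and A. Sen, "On reverse hypercontractivity," *Geom. Funct. Anal.*, vol. 23, 2013; arXiv:1108.1210.

[11] N. Keller, E. Mossel and A. Sen, "Geometric influences II: Correlation inequalities and noise sensitivity," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 50, 2014.

[12] O. Bousquet and A. Elisseeff, "Stability and generalization," *J. Mach. Learn. Res.*, vol. 2, 2002.

[13] G. J. Székely and T. F. Móri, "An extremal property of rectangular distributions," *Statist. Probab. Lett.*, vol. 3, 1985.
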